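# On-Line Updating of Minimum Cost Matroid Bases with a Few Small-Integer Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a minimum cost base of a matroid with at most $m$ elements can be updated in time $U$ when one element changes. It is shown that, for any fixed number of linear side constraints with bounded integer coefficients, an exactly optimal constrained base can be updated in $O(U\log m)$ time. An update may change a real-valued cost, insert or delete an element without changing the rank, or move a right-hand side by one unit. The reduction is deterministic and preserves worst-case bounds. If the constraints are quotas for $d$ colors, the time is $O(d^3U\log m)$. This gives polylogarithmic update times for spanning trees with a fixed number of color, degree or small-integer length constraints. For fixed $d$, a trade-off is also given between update time and the time to report the optimal cost for arbitrary quotas. It is essentially optimal on partition matroids, assuming the online matrix-vector conjecture when $d=2$, and assuming the combinatorial clique hypothesis and a combinatorial algorithm when $d>2$.

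**Keywords.** data structures, degree-constrained spanning tree, matroid intersection, on-line updating, sensitivity, side constraints.

## 1. Introduction

A minimum spanning tree can be kept up to date in polylogarithmic time per edge change [HLT, MPY]. Often the tree must also meet a few global requirements. It may have to contain given numbers of edges of certain colors, have given degrees at certain vertices, or respect a bound on a second, small-integer measure of length. The single exchange that repairs an unconstrained tree will usually violate such requirements, and the compensating exchanges can lie anywhere in the graph. In this paper we ask how much harder side constraints make the updating problem, for graphs and for matroids in general.

Gabow and Tarjan [GT] gave an efficient algorithm for the static problem with two colors. Frederickson and Srinivas studied updating, first for two colors [FS1] and then for $d$ colors [FS2]. For a graph with $n$ vertices and $m$ edges, the update time in [FS2] is $O(d^2m^{1/2}+d^{8/3}(d!)^2n^{1/3}\log n)$. Sparsification [EGIN] allows $m$ to be replaced by $n$. For planar graphs, a recursive scheme in [FS2] achieves $(d!)^2\,2^{O(\sqrt{\log d\log n})}$. The second factor comes from the recursion, so faster structures for unconstrained trees do not remove it. We know of no published polylogarithmic bound for general graphs, even with two colors.

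We show that side constraints cost only a logarithmic factor. Let $U$ be the time to update an unconstrained minimum cost base. We maintain an optimal base under $d$ color quotas in $O(d^3U\log m)$ time per update. For spanning trees this is $O(d^3\log^5n)$ amortized time in a connected graph, and $O(d^3\log^2n)$ worst-case time in a fixed planar graph. The space is that of $O(d^2\log m)$ unconstrained structures, which is more than [FS2] uses.

Our main theorem goes beyond matroid intersection. It allows any $k$ linear equations or inequalities with integer coefficients of absolute value at most $\Delta$, so that an element may count toward several constraints. For fixed $k$ and $\Delta$, the update time is $O(U\log m)$. The hidden factor is exponential in $(2\Delta+1)^k$, up to logarithmic factors in the exponent. For general matroids, such a factor must appear in the preprocessing time or the update time of any deterministic method.

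A further aim in [FS2] is a compact representation of the solutions for many quota vectors at once. For fixed $d$, rank $n$ and any $1\le z\le n$, we support updates in $O((n/z)^{d-1}U\log m)$ time, and report the optimal cost for *any* quota vector in $O(zU\log m)$ time. We prove a matching conditional lower bound for partition matroids. It applies to all algorithms when $d=2$, and to combinatorial algorithms for larger $d$. Under these assumptions, polylogarithmic time is possible when the quotas move gradually and impossible when they jump.

Several of our tools come from earlier work. The pairing in Lemma 1 is a form of the swap sequence of [GT]. Contracting to nested subproblems that are renewed in the background is the approach of [FS1, FS2], and related ideas appear in [O, E]. The difference is that we define each subproblem by a fixed *cost threshold* in the original matroid. It then changes by a constant amount per update, however deeply it is nested. Structures for maintaining a best swap in a graph were given in [F], and shortest paths in a graph on the colors were used for the static problem in [BCG].

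We also need to know that one update moves the optimum only slightly. Eisenbrand, Rohwedder and Węgrzycki [ERW] prove bounds of this kind for linear constraints without costs. Liu, Oki and Xu [LOX] allow costs when finitely many label sums are forbidden. Neither result covers our setting, so we prove what we need, borrowing from [ERW] the idea of averaging exchanges between single label classes.

Section 2 contains definitions, and section 3 the structural results. In section 4 we maintain a cheapest swap between two sets of elements. We use this in section 5 to update constrained bases. Section 6 treats arbitrary quotas, and section 7 gives applications.

## 2. Definitions

We use standard matroid terminology [S2]. Let $M$ be a matroid of rank $n$ on a finite set $E$, whose elements have distinct positive integer indices. At any time at most $m$ elements are *present*, where $m\ge2$. We assume that the present elements span $M$, and a *base* always consists of present elements. Each present element $e$ has a real cost $c(e)$. Additions and comparisons take unit time.

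The *distance* between two bases is $\mathrm{dist}(B,B')=|B-B'|$. A *swap* in $B$ is a pair $(e,f)$ with $e\in B$ and $f\notin B$ such that $B-e+f$ is a base. Its cost is $c(f)-c(e)$. A base is of minimum cost if and only if it has no swap of negative cost.

The *greedy base* for a linear order consists of those elements that are not spanned by their predecessors. The following facts are standard.

* **(G1)** Moving, inserting or deleting $t$ elements changes the greedy base by a distance of at most $t$, provided that the elements span $M$ before and after.
* **(G2)** The greedy base is unchanged if one of its elements is moved earlier, or if an element outside it is moved later or deleted.
* **(G3)** If $x$ immediately precedes $y$ and the two are transposed, then either the greedy base is unchanged or $y$ replaces $x$ in it.

An *update structure* holds a weight for each element. A weight is $\pm\infty$ or a tuple of constant length, and tuples are compared lexicographically. The structure maintains the greedy independent set among the elements of weight less than $+\infty$, with ties broken by index. It handles one weight change in time $U$, reporting the elements that enter or leave. We assume that $U\ge\log m$ and that the structure can be initialized in $O(mU)$ time. If $U$ is amortized, so are all our bounds. Our algorithms have no other access to $M$.

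In the *color problem*, each element has one of $d$ colors, and $x_j(B)$ is the number of elements of color $j$ in $B$. Nonnegative integer quotas $q_1,\dots,q_d$ with sum $n$ are given. We seek a minimum cost base with $x(B)=q$.

In the *linear problem*, each element has a *label* $a(e)\in\{-\Delta,\dots,\Delta\}^k$, where $k,\Delta\ge1$. We write $a(B)=\sum_{e\in B}a(e)$. An integer vector $b$ with $\|b\|_\infty\le n\Delta$ is given, and we seek a minimum cost base with $a(B)=b$. In section 5 some of these equations may be inequalities.

An *update* is one of the following:

* a change in the cost of one element;
* the insertion or deletion of one element;
* the transfer of one unit between two quotas, or a change of one in a component of $b$.

## 3. Characterization results

We begin with exchanges between two sets of elements. We then show that every solution to the linear problem is close to a greedy base for suitably adjusted costs, and deduce that it changes little under an update.

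**Lemma 1.** Let $B$ be a base, let $X\subseteq B$, and let $Y$ be a set of present elements disjoint from $B$. Fix linear orders on $X$ and on $Y$. There is a set $P$ of disjoint pairs $(e,f)\in X\times Y$ with the following property. Order $B\cup Y$ by placing $B-X$ first and then merging $X$ and $Y$ in any way. The greedy base is obtained from $B$ by replacing $e$ with $f$ in exactly those pairs of $P$ in which $f$ precedes $e$.

**Proof.** Let $Z=B-X$. Let $X_e$ be the set of elements of $X$ before $e$, and define $Y_f$ similarly. If $Z\cup Y_f$ spans $f$, leave $f$ unpaired. Otherwise pair $f$ with the first $e\in X$ such that $Z\cup Y_f\cup X_e+e$ spans $f$. Such an $e$ exists because $Z\cup X$ is a base.

For such a pair, let $A=Z\cup Y_f\cup X_e$. Then $A+e$ spans $f$ but $A$ does not. Hence $A+f$ spans $e$ but $A$ does not. So $f$ is the first element of $Y$ for which $Z\cup X_e\cup Y_f+f$ spans $e$. In particular $e$ determines $f$, and the pairs are disjoint.

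In any merge, the predecessors of $f\in Y$ are $Z\cup Y_f$ and an initial segment of $X$. Thus $f$ is accepted exactly when it is paired and precedes its partner. Similarly, a paired $e\in X$ is rejected exactly when its partner precedes it. Since the greedy base has $|B|$ elements, no other element of $B$ is rejected. □

From now on $X$ and $Y$ are ordered by cost and then index, unless stated otherwise. We call $P$ the *pairing* of $(B,X,Y)$. The *value* of any $(e,f)\in X\times Y$ is $c(f)-c(e)$, and its *key* is $(c(f)-c(e),\mathrm{index}(f))$. Different pairs of $P$ have different keys.

A *threshold* $\theta$ is either $\infty$ or a pair $(\theta_1,\theta_2)\in\mathbb R\times\mathbb Z$. The *$\theta$-order* is the merge in which $f$ precedes $e$ exactly when the key of $(e,f)$ is at most $\theta$. For finite $\theta$ it is realized by the weights

$$(c(e),\,0,\,\mathrm{index}(e))\ \text{ for } e\in X,\qquad (c(f)-\theta_1,\ \mathrm{index}(f)-\theta_2,\ 0)\ \text{ for } f\in Y,$$

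with $-\infty$ on $B-X$. For $\theta=\infty$, a leading component places $Y$ before $X$.

Let $T(\theta)$ be the greedy base for the $\theta$-order. Let $N(\theta)$ be the number of pairs of $P$ with key at most $\theta$, and let $K(\theta)$ be the set of elements in these pairs. By Lemma 1, $K(\theta)$ is the symmetric difference of $B$ and $T(\theta)$. In particular, for any $t\le|P|$, exchanging the $t$ pairs of least key gives a base.

**Lemma 2.**

(a) There is a swap in $X\times Y$ if and only if $P$ is nonempty. In that case the pair of least key is a cheapest such swap.

(b) Let $F\supseteq K(\theta)$. Then $(B,X\cap F,Y\cap F)$ has the same base $T(\theta')$ as $(B,X,Y)$ for every $\theta'\le\theta$. Its pairing $P_F$ has the same pairs of key at most $\theta$ as $P$.

**Proof.** (a) We have seen that the pair of least key is a swap. Let $(e,f)$ be any swap in $X\times Y$, and let $\theta$ be its key. In the $\theta$-order, $f$ precedes $e$, so the elements of $B$ before $f$ do not span $f$. Hence $T(\theta)\ne B$, and some pair of $P$ has key at most $\theta$.

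(b) The base $T(\theta')$ contains $X-F$ and avoids $Y-F$, so the first claim follows from (G2). A pairing has a pair of key $(v,i)$ exactly when $T((v,i))$ and $T((v,i-1))$ differ, and the pair is then their difference. This gives the second claim. □

The next lemma bounds the distance to a greedy base in terms of such pairings.

**Lemma 3.** Let $G$ be the greedy base for an order on the present elements. Partition a base $B$ into sets $X_i$, and the other present elements into sets $Y_j$, each with the induced order. Let $N_{ij}$ count the pairs $(e,f)$ in the pairing of $(B,X_i,Y_j)$ in which $f$ precedes $e$. Then $\mathrm{dist}(B,G)\le\sum_{i,j}N_{ij}$.

**Proof.** Let $G_j$ be the greedy base of $B\cup Y_j$. Removing predecessors cannot cause an element to be spanned, so $G\cap Y_j\subseteq G_j$. Therefore

$$|G-B|\le\sum_j|G_j-B|=\sum_j|B-G_j|=\sum_{i,j}|X_i-G_j|.$$

An element of $X_i-G_j$ is spanned by its predecessors in $B\cup Y_j$. It remains so when $B-X_i$ is moved to the front. By Lemma 1, there are at most $N_{ij}$ such elements. □

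**Lemma 4.** Partition the present elements into classes. Suppose that a convex combination of bases contains an integral amount of each class. Then some base has exactly these class counts, and costs no more than the combination.

**Proof.** The combination lies in the base polytope of $M$ restricted to the present elements. It also lies in the base polytope of the partition matroid defined by the counts. By Edmonds' theorem [S2, Thm. 41.12], the intersection of two base polytopes is the convex hull of the common bases. □

For the linear problem, put

$$D=(2\Delta+1)^k,\qquad H=(2k\Delta)^k,\qquad s=(k+1)H,\qquad \rho=D^2s.$$

There are $D$ possible labels. The number $H$ bounds every determinant of order at most $k$ whose entries have absolute value at most $2\Delta$. For $\lambda\in\mathbb R^k$, let $G_\lambda$ be the greedy base for the weights $w_\lambda(e)=c(e)+\lambda\cdot a(e)$, with ties broken by index.

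In the color problem, every optimal base becomes an unconstrained optimum when a suitable constant is added to the costs of each color [FS2, Thm. 1]. For the linear problem an approximate version holds.

**Theorem 1.** If $B$ is the unique minimum cost base with $a(B)=b$, then $\mathrm{dist}(B,G_\lambda)\le\rho$ for some $\lambda$.

**Proof.** Let $X_\alpha$ consist of the elements of $B$ with label $\alpha$, and $Y_\beta$ of the present elements outside $B$ with label $\beta$. For $u=(\alpha,\beta)$, let $v_u=\beta-\alpha$, and let $P_u$ be the pairing of $(B,X_\alpha,Y_\beta)$. Call $u$ *long* if $|P_u|\ge s$. For long $u$, let $t_u$ be the value of the pair with the $s$-th least key. Let $B_u$ be the base obtained by exchanging the $s$ pairs of least key. Then $c(B_u)\le c(B)+st_u$.

We claim that $\sum y_ut_u>0$ for every nonzero vector $y\ge0$, indexed by the long $u$, with $\sum y_uv_u=0$. It suffices to check the extreme rays of this cone. The support of an extreme ray is a minimal dependent set of vectors $v_u$, so it has at most $k+1$ members. By Cramer's rule, the ray contains a nonzero integer vector $y$ with entries at most $H$. Thus $\sum y_u\le s$.

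Form the convex combination with coefficient $y_u/s$ on each $B_u$ and the remainder on $B$. It contains an integral amount of each class $X_\alpha$ and $Y_\beta$. Its total label is $b$, and it contains a positive amount outside $B$. Lemma 4 gives a base $B'\ne B$ with $a(B')=b$ and $c(B')\le c(B)+\sum y_ut_u$. The claim follows from the uniqueness of $B$.

By the transposition theorem for strict inequalities [S1, Sec. 7.8], the claim is equivalent to the existence of $\lambda$ with $t_u+\lambda\cdot v_u>0$ for every long $u$. Consider the order given by $w_\lambda$. Within each class it is the order by cost and index. If $f$ precedes $e$ for a pair $(e,f)\in P_u$, then the value of that pair is at most $-\lambda\cdot v_u$. For long $u$ this is less than $t_u$. So every $P_u$, long or not, has fewer than $s$ such pairs. Now apply Lemma 3. □

**Lemma 5.** For all $\lambda$ and $\lambda'$,
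$$\mathrm{dist}(G_\lambda,G_{\lambda'})\le kH\,\|a(G_\lambda)-a(G_{\lambda'})\|_\infty.$$

**Proof.** Transform the first order into the second by repeatedly transposing adjacent elements that are out of order. If $x$ precedes $y$ in the first order and follows it in the second, then

$$w_\lambda(y)-w_\lambda(x)\ \ge\ 0\ \ge\ w_{\lambda'}(y)-w_{\lambda'}(x).$$

Both orders break ties by index, so at least one inequality is strict. Hence $(\lambda-\lambda')\cdot(a(y)-a(x))>0$.

Let $v_1,\dots,v_t$ be the vectors $a(y)-a(x)$ for the transpositions that change the greedy base. By (G3), their sum is $a(G_{\lambda'})-a(G_\lambda)$, and the distance is at most $t$. The system $\mu\cdot v_i\ge1$, for $i=1,\dots,t$, is solved by a multiple of $\lambda-\lambda'$. By Cramer's rule it has a solution with $\|\mu\|_\infty\le H$. Then $t\le\mu\cdot\sum v_i\le kH\|\sum v_i\|_\infty$. □

Let $R=2\rho+1+kH\,(2\Delta(2\rho+1)+1)$. Since $k\le\log D$, we have $\log R=O(\log^2D)$.

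**Theorem 2.** Suppose that the linear problem is feasible before and after an update. For every optimal base $B$ before the update, there is an optimal base $B'$ after it with $\mathrm{dist}(B,B')\le R$.

**Proof.** Lower the costs of the elements of $B$ slightly in both instances. Then apply a much smaller generic perturbation, again the same in both. Now $B$ is the unique optimum of the first instance. The second has a unique optimum $B'$, which is also optimal for its unperturbed costs.

Theorem 1 gives a greedy base $G$ of the first instance within distance $\rho$ of $B$. It also gives a greedy base $G'$ of the second, for some $\lambda'$, within distance $\rho$ of $B'$. Let $G''$ be the greedy base for $\lambda'$ in the first instance. By (G1), $\mathrm{dist}(G',G'')\le1$. It follows that

$$\|a(G)-a(G'')\|_\infty\le 2\Delta(2\rho+1)+1.$$

Lemma 5 bounds $\mathrm{dist}(G,G'')$. Adding the distances along $B,G,G'',G',B'$ gives $R$. □

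## 4. Maintaining a cheapest swap

In this section we maintain a cheapest swap in $X\times Y$ while the *configuration* $(B,X,Y,c)$ varies. An *elementary change* affects at most two elements. It may alter their costs and their membership in $B$, $X$ and $Y$, but it must leave $B$ a base, $X\subseteq B$, and $Y$ disjoint from $B$.

*Step $t$* is the work done for the $t$-th change, and a subscript $t$ refers to the configuration after that change. Fix a threshold $\theta$. An elementary change moves $T(\theta)$ by a distance of at most 2, by (G1), and moves $B$ by at most 1. Hence

$$|K_t(\theta)-K_{t-1}(\theta)|\le6,\qquad |N_t(\theta)-N_{t-1}(\theta)|\le3. \tag{1}$$

We will keep thresholds $\theta$ for which $N(\theta)$ is of order $1,2,4,\dots$. The set $K(\theta)$ for each threshold is the subproblem from which the next smaller threshold is chosen.

The computation is divided among *workers*. A worker has its own copy of the configuration, a set $F$, a threshold $\theta$, and an update structure. The weights in this structure are those of the $\theta$-order for $(B,X\cap F,Y\cap F)$, with $+\infty$ elsewhere. An *operation* is a weight change or a search tree operation, and takes $O(U)$ time. An idle worker has $F=\emptyset$, and keeps its copy and weights current with $O(1)$ operations per step.

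A worker can compute $P_F$ in $O(|F|)$ operations. It gives $X\cap F$ the weights of the $\infty$-order, and gives $Y\cap F$ the weight $+\infty$. It then assigns the elements of $Y\cap F$ their weights in the $\infty$-order, one at a time in increasing order. By Lemma 1, each of them expels its partner, if it has one, and otherwise changes nothing.

There are levels $i=0,\dots,h$, where $h=\lceil\log_2m\rceil$. At level $i$ put $L=2^i$. There is a *job* $(i,\tau)$ for every nonnegative multiple $\tau$ of $L$. With $t_0=\tau-2L$, the job has three phases.

| Phase | Steps |
|---|---|
| preparation | $t_0+1,\dots,\tau-L$ |
| service | $\tau-L+1,\dots,\tau+L$ |
| cleanup | $\tau+L+1,\dots,\tau+2L$ |

A job lasts $4L$ steps, so four workers per level suffice. In each step the levels are handled from highest to lowest.

A job chooses one threshold $\theta$ and writes a list $\Lambda$ of elements, each stamped with a time. Let $\Lambda_t$ be the part of the list stamped $t$ or earlier.

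For $i<h$, the *parent* of job $(i,\tau)$ is $(i+1,\tau')$, where $\tau'$ is $\tau$ rounded down to a multiple of $2L$. Write $\theta'$ and $\Lambda'$ for the parent's threshold and list. For $i=h$, take $\theta'=\infty$ instead. In that case let $\Lambda'_t$ consist of $X_{t_0}\cup Y_{t_0}$ and the elements affected by changes $t_0+1,\dots,t$.

A job carries out the following tasks in order.

1. With its copy frozen at time $t_0$, it sets $F=\Lambda'_{t_0}$ and computes $P_F$. It takes $\theta$ to be the $18L$-th least key in $P_F$, or $\infty$ if there are fewer pairs. It installs the weights for $\theta$. It writes into $\Lambda$ the elements of the pairs of key at most $\theta$, with stamp $t_0$.

2. For $t=t_0+1,\dots,\tau+L$, it *processes* change $t$. It adds to $F$ the entries of $\Lambda'$ stamped $t$, applies the change to its copy, and resets the weights of the elements concerned. After all these resets, it finds the elements that have newly entered the symmetric difference of its greedy base and $B$. It appends them to $\Lambda$ with stamp $t$.

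3. During cleanup, it empties $F$ and $\Lambda$ at a constant rate, while keeping its copy and weights current.

Tasks 1 and 2 are run at a rate of $C$ operations per step, for a sufficiently large constant $C$. Changes wait in a queue, and the job pauses only when it has processed every change received so far.

**Lemma 6.** Every job has the following properties for $t_0\le t\le\tau+L$.

(a) $\theta\le\theta'$, and either $\theta=\infty$ or $N_t(\theta)\ge9L$.

(b) $K_t(\theta)\subseteq\Lambda_t$ and $|\Lambda_t|\le54L$. If $t>t_0$, at most 6 entries have stamp $t$.

(c) If $t\ge\tau-L$, then change $t$ is processed during step $t$.

**Proof.** We use induction on decreasing level. Suppose first that $i<h$. Since $\tau\in\{\tau',\tau'+L\}$, the interval $[t_0,\tau+L]$ lies in $[\tau'-2L,\tau'+2L]$. By the inductive hypothesis, the following hold for every $t$ in the former interval:

* the list $\Lambda'_t$ is available once the higher levels have finished step $t$;
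* it contains $K_t(\theta')$, has at most $108L$ entries, and gains at most 6 entries per step;
* either $\theta'=\infty$ or $N_t(\theta')\ge18L$.

For $i=h$ these three statements hold directly, because $L\ge m$.

By Lemma 2(b), at time $t_0$ the pairings $P_F$ and $P$ have the same pairs of key at most $\theta'$. If $\theta'$ is finite, there are at least $18L$ of these. In every case, therefore, $\theta\le\theta'$ and $N_{t_0}(\theta)\le18L$, with equality in the latter if $\theta$ is finite. At most $3L$ changes follow, so (1) gives (a).

Task 1 writes exactly $K_{t_0}(\theta)$, which has at most $36L$ elements. After change $t$ is processed, $F$ contains $K_t(\theta')$. By Lemma 2(b), the worker's greedy base is then $T_t(\theta)$. So the entries stamped $t$ are exactly the elements of $K_t(\theta)-K_{t-1}(\theta)$. By (1) there are at most 6 of them. This gives (b).

Task 1 takes $O(L)$ operations, and processing one change takes $O(1)$. The constants do not depend on the level. For large enough $C$, the job therefore catches up by step $\tau-L$ and remains current. This is (c). □

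**Theorem 3.** A cheapest swap in $X\times Y$ can be maintained, or its absence reported, in $O(U\log m)$ time per elementary change. The method uses $O(\log m)$ update structures and $O(mU\log m)$ preprocessing time.

**Proof.** Each of the $4(h+1)$ workers performs $O(1)$ operations per step. This includes cleanup, since $F$ and $\Lambda$ have size $O(L)$.

After step $t$, job $(0,t)$ has a current copy of the configuration, and its set $F\supseteq K_t(\theta)$ has constant size. Its worker computes $P_F$ and restores its weights in $O(1)$ operations. By Lemma 6(a) and Lemma 2(b), either $P_F$ and $P$ are both empty or they have the same pair of least key. By Lemma 2(a), this answers the question.

To preprocess, initialize all workers as idle at time $-2^{h+1}$. Then run the schedule up to time 0, using changes that alter nothing. □

## 5. On-line update of a constrained base

We first treat the color problem. For each ordered pair $(j,l)$ of colors, including $j=l$, we keep a structure from Theorem 3. Its set $X$ consists of the elements of color $j$ in the current base $B$. Its set $Y$ consists of the present elements of color $l$ outside $B$.

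These structures define a directed graph $\Gamma$ on the colors. There is an arc $j\to l$ if the structure for $(j,l)$ has a swap, and its length $\gamma_{jl}$ is the cost of the cheapest one. A vector $p$ is a *price vector* for $B$ if

$$\gamma_{jl}+p_l-p_j\ge0\quad\text{for every arc } j\to l.$$

Equivalently, $B$ is of minimum *adjusted cost* when $p_j$ is added to the cost of every element of color $j$.

Color $j$ has a *surplus* if $x_j(B)>q_j$, and a *deficit* if $x_j(B)<q_j$. The *imbalance* of $B$ is $I(B)=\sum_j\max(0,x_j(B)-q_j)$. Call $B$ *settled* if it has a price vector and $\Gamma$ has no path from a surplus color to a deficit color.

**Lemma 7.** A settled base has minimum imbalance, and has minimum cost among the bases with its color counts.

**Proof.** The second claim follows from the existence of a price vector. For the first, let $S$ be the set of colors reachable from the surplus colors, including those colors themselves. No swap decreases the number of elements with colors in $S$. Hence $B$ minimizes this number over all bases. Since $S$ contains no deficit color, every base $B'$ satisfies

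$$I(B')\ \ge\ \sum_{j\in S}(x_j(B')-q_j)\ \ge\ \sum_{j\in S}(x_j(B)-q_j)\ =\ I(B).\qquad\square$$

Thus a settled base either solves the color problem or shows that it is infeasible. The next lemma is the usual augmentation step of weighted matroid intersection, expressed in terms of colors.

**Lemma 8.** Suppose that $B$ has a price vector. Let $j_0\to\dots\to j_r$ be a shortest path between two distinct colors of $\Gamma$, with the fewest arcs among such paths. Let $(e_i,f_i)$ be a cheapest swap for its $i$-th arc. Performing these swaps one at a time gives a base after each swap, and the last base has a price vector.

**Proof.** Use the nonnegative arc lengths $\gamma_{jl}+p_l-p_j$. Let $\delta_l$ be the smaller of the distances from $j_0$ to $l$ and from $j_0$ to $j_r$. Then $p-\delta$ is a price vector for $B$. Its adjusted costs $w$ satisfy $w(e_i)=w(f_i)$ for all $i$.

Suppose that $(e_i,f_{i'})$ is a swap in $B$, with $i\ne i'$. Then $w(e_{i'})=w(f_{i'})\ge w(e_i)$. If equality holds, the arc $j_{i-1}\to j_{i'}$ has adjusted length zero. In that case $i'<i$, since otherwise there would be a shortest path with fewer arcs. So $(w(e_{i'}),-i')$ is lexicographically greater than $(w(e_i),-i)$.

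It follows that, for any subset of the indices, the pairs $(e_i,f_i)$ form the only perfect matching by swaps between the corresponding elements. Exchanging two sets that have a unique such matching yields a base [S2, Thm. 39.13]. The last base has the same adjusted cost as $B$, so $p-\delta$ is a price vector for it. □

We maintain a settled base $B$ and a price vector $p$. An update is handled in two stages.

The first stage makes $B$ of minimum adjusted cost for the existing prices. After a cost change or an insertion, some base of minimum adjusted cost is within one swap of $B$. This follows from (G1), with ties broken in favor of $B$. We therefore perform the swap of least adjusted cost, if that cost is negative.

To delete an element of $B$, we first raise its cost until its adjusted cost is strictly the largest, using a heap of the costs. Since the remaining elements span $M$, the preceding rule removes it from $B$. An element outside $B$ is simply removed from the sets $Y$. A quota transfer needs no first stage.

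In the second stage, as long as $\Gamma$ has a path from a surplus color to a deficit color, we apply Lemma 8 to these two colors. Finally we recompute $p$ by the Bellman–Ford algorithm, so that each price is a signed sum of $O(d)$ current costs.

**Theorem 4.** An optimal base for the color problem can be maintained, or infeasibility reported, in $O(d^3U\log m)$ time per update. The method uses $O(d^2\log m)$ update structures and $O(d^3mU\log m)$ preprocessing time.

**Proof.** The procedure ends with a settled base, so it is correct by Lemma 7.

Let $I$ be the minimum imbalance before the update. After the first stage, $I(B)\le I+1$. The new minimum imbalance is at least $I-1$. Indeed, a quota transfer changes every imbalance by at most one, and any base using an inserted element is one swap away from a base that does not. Each application of Lemma 8 lowers the imbalance by one, so there are at most two applications.

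An update therefore causes $O(d)$ elementary changes in each of the $d^2$ structures. These take $O(d^3U\log m)$ time, and the path computations take $O(d^3)$ time.

To preprocess, start from an unconstrained minimum cost base $B$, with $p=0$ and $q=x(B)$. At most $n$ transfers then lead to the desired quotas. □

We now turn to the linear problem, allowing each constraint to be either $a_i(B)=b_i$ or $a_i(B)\le b_i$. We first make every instance feasible. For each $i$, add to $M$, as direct summands, $2n\Delta$ matroids of rank one. Each has three parallel elements, with labels $0$, $u_i$ and $-u_i$, where $u_i$ is the $i$-th unit vector.

The element labeled $0$ costs nothing. So does the element labeled $u_i$, if constraint $i$ is an inequality. The other new elements cost $\Omega$, a quantity larger than any difference between the costs of bases of $M$. It can be carried symbolically, and behaves in any finite run like a sufficiently large real number.

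Every base of $M$ extends to a base of the enlarged matroid with total label exactly $b$. The least additional cost is $\Omega$ times its total violation of the constraints. Hence an optimum of the enlarged problem, which has only equations, either solves the original problem or shows it to be infeasible. An update structure for $M$ extends to the enlarged matroid by keeping the lightest element of each new summand.

Regard the $D$ labels as colors. We keep one structure from Theorem 4, whose quota vector $q$ is the vector of label counts of an optimal base. When an update arrives, we pass any element change to this structure. We then consider every nonnegative integer vector $q'$ with

$$\|q'-q\|_\infty\le R,\qquad \sum_\alpha q'_\alpha=\sum_\alpha q_\alpha,\qquad \sum_\alpha q'_\alpha\,\alpha=b.$$

For each one, we move the quotas to $q'$ by unit transfers, record the optimal cost if $q'$ is feasible, and move back. We finish by moving to the best $q'$ found.

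**Theorem 5.** Consider $k$ linear equations or inequalities with integer coefficients of absolute value at most $\Delta$, and let $D=(2\Delta+1)^k$. A minimum cost base satisfying them can be maintained, or infeasibility reported, in time

$$2^{O(D\log^2D)}\;U\log m$$

per update. The preprocessing time is $m$ times this bound.

**Proof.** The enlarged problem is always feasible. By Theorem 2, the label counts of some new optimal base are among the vectors $q'$ considered. Every base recorded has total label $b$, so the best one is optimal.

There are at most $(2R+1)^D$ vectors $q'$, and each requires $O(DR)$ transfers. The bound follows from Theorem 4 and $\log R=O(\log^2D)$. The $6kn\Delta$ added elements affect only the leading factor.

To preprocess, take a minimum cost base of $M$ together with the added elements of label $0$. This is optimal for its own total label. At most $2kn\Delta$ unit changes lead to the desired $b$. □

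For deterministic algorithms on general matroids, the leading factor cannot be reduced to $2^{o(D)}$ in both the preprocessing and the update bounds. We adapt an argument of [DKS]. Take one element with each label, and let $n=\lfloor D/2\rfloor$. The $n$-element sets have at most $D^{2k}$ different total labels. So some $b$ is the total label of a family $\mathcal H$ of at least $2^{D-O(\log^2D)}$ such sets.

No two sets in $\mathcal H$ differ by a single exchange. We may therefore declare any subfamily of $\mathcal H$ dependent, and all other $n$-element sets bases, to obtain a sparse paving matroid. The ranks of sets outside $\mathcal H$ do not depend on the subfamily. To establish that no base has label $b$, an algorithm must ask a rank oracle about every member of $\mathcal H$. Yet $m$, $U$ and the number of updates needed to reach $b$ are all polynomial in $D$.

## 6. Queries for arbitrary quotas

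A *cost query* presents any quota vector $q$, and asks for the optimal cost for $q$ or a report of infeasibility. Successive queries need not be related. Throughout this section $d\ge2$ is fixed.

**Theorem 6.** For any integer $1\le z\le n$, element updates can be handled in $O((n/z)^{d-1}U\log m)$ time and cost queries in $O(zU\log m)$ time. The preprocessing time is $m$ times the update bound.

**Proof.** Keep a structure from Theorem 4 for every quota vector whose first $d-1$ components are multiples of $z$. Pass each update to all $O((n/z)^{d-1})$ structures. For a query, round the first $d-1$ components down to multiples of $z$. Move the corresponding structure to the query vector by fewer than $dz$ transfers, read the answer, and move it back. □

For our purposes a *partition matroid* is a direct sum of uniform matroids. For these, search trees give $U=O(\log m)$. We show that the exponents in Theorem 6 are conditionally optimal already in this case.

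The *online matrix-vector conjecture* [HKNS] concerns multiplying a $\nu\times\nu$ Boolean matrix by $\nu$ vectors, where each product must be output before the next vector is seen. It asserts that this cannot be done in $O(\nu^{3-\delta})$ time for any $\delta>0$. The *combinatorial clique hypothesis* (see [JX]) asserts that, for fixed $t\ge3$, no combinatorial algorithm detects a $t$-clique in a $\nu$-vertex graph in $O(\nu^{t-\delta})$ time. As usual, "combinatorial" is an informal restriction that excludes fast matrix multiplication.

Put $r=d-1$. We reduce from the following problem. Sets $S_{j,t}\subseteq\{1,\dots,z\}$ are given, for $1\le j\le r$ and $1\le t\le N$. Each point of $\{1,\dots,z\}$ can be switched between *active* and *inactive*. An *intersection query* $(t_1,\dots,t_r)$ asks how many active points lie in all the sets $S_{j,t_j}$.

**Lemma 9.** There is a $d$-colored partition matroid, of size and rank $\Theta(zN)$, in which a switch is simulated by one cost change and an intersection query by $O(\log^r(2zN))$ cost queries.

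**Proof.** For each point $i$, take a uniform matroid of rank $r(N-1)+1$, called block $i$, on the following elements.

* For each color $j\le r$ and each $1\le t\le N$, there is an element *in position $t$*. It costs $3t+1$ if $i\in S_{j,t}$, and $3t$ otherwise.
* For each $1\le t\le rN$, there is an element of color $d$ in position $t$, of cost $3t+1$.
* There is a *switch element* of color $d$. It costs $0$ if $i$ is inactive, and $3rN+3$ if $i$ is active.

Given a query, put $t_d=rN+1-\sum_{j\le r}t_j$, so that $1\le t_d\le rN$. Adjust costs by subtracting $3t_j$ from the cost of each element of color $j$, for $j=1,\dots,d$.

The elements of color $j$ in positions below $t_j$ now have negative cost. Each block has $\sum_{j\le d}(t_j-1)=r(N-1)$ of these. A minimum cost base of the block consists of all of them and one more element. If $i$ is inactive, this is the switch element, of adjusted cost $-3t_d$. If $i$ is active, it is the cheapest of the $d$ elements in positions $t_j$. Its adjusted cost is 1 if $i$ lies in every $S_{j,t_j}$, and 0 otherwise.

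The total of the negative terms can be found in constant time from prefix sums and the number of inactive points. So the minimum adjusted cost of a base determines the answer.

It remains to find this minimum by cost queries. A quota vector is feasible exactly when no quota exceeds the number of elements of its color. To see this, list the required colors in sorted order and deal them cyclically to the blocks.

Now fix $q_1,\dots,q_{j-1}$, and let $g(t)$ be the least adjusted cost of a base that also has $q_j=t$. The domain of $g$ is a known interval. Apply Lemma 4 with the colors after $j$ merged into one class. It gives $2g(t)\le g(t-1)+g(t+1)$, so $g$ can be minimized by binary search. For $j=r$, a value of $g$ is obtained from one cost query. Nesting the searches for $j=1,\dots,r$ gives the bound. □

**Theorem 7.** Fix $d\ge2$, $0<\gamma<1$ and $\varepsilon>0$. Consider a data structure for $d$-colored partition matroids of rank $n$ and size $O(n)$, with polynomial preprocessing time. Suppose that it handles cost changes in $O(n^{(d-1)(1-\gamma)-\varepsilon})$ amortized time and cost queries in $O(n^{\gamma-\varepsilon})$ amortized time.

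(a) If $d=2$, then the online matrix-vector conjecture is false.

(b) If the structure is combinatorial, then the combinatorial clique hypothesis is false.

**Proof.** We may assume that $\varepsilon<\min(\gamma,1-\gamma)$. Take $z=\lceil\nu^{\eta\gamma}\rceil$ and $N=\lceil\nu^{\eta(1-\gamma)}\rceil$, so that $n=\Theta(\nu^\eta)$ in Lemma 9. Choose the constant $\eta>0$ small enough that preprocessing takes $O(\nu)$ time.

A *round* consists of at most $z$ switches and $N^r$ intersection queries. By Lemma 9, building one instance and running $\nu$ rounds takes time

$$O(\nu\,zN^r\,n^{-\varepsilon}\log^rn).$$

(a) Here $r=1$. Cut the matrix into pieces with $N$ rows and $z$ columns. Each piece gives an instance whose sets are its rows. When a vector arrives, make its nonzero positions active. One round in each instance then computes the product.

(b) Partition the vertices into groups of size $N$, and separately into groups of size $z$, padding with isolated vertices. Build an instance for every $r$-tuple of groups of the first kind and every group $Q$ of the second. Its points are the vertices of $Q$. The set $S_{j,t}$ consists of the neighbors in $Q$ of the $t$-th vertex of the $j$-th group.

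For each vertex $v$, run a round in which the neighbors of $v$ in $Q$ are active. Query those $r$-tuples that form an $(r+1)$-clique with $v$. Some answer is positive if and only if the graph has a clique of size $r+2=d+1$. This reduction is combinatorial.

In both cases there are $O((\nu/N)^r\,\nu/z)$ instances. The total time is $O(\nu^{d+1-\eta\varepsilon}\log^r\nu)$. □

## 7. Applications

For spanning trees, $E$ is the set of all potential edges, and the spanning assumption says that the graph stays connected. Several familiar requirements fit Theorem 5.

* A degree constraint at a vertex gives coefficient 1 to the edges at that vertex. The constrained vertices may be adjacent.
* An upper or lower bound on the number of edges from a given set is a constraint with $\Delta=1$. The sets may overlap.
* If edges have lengths in $\{0,\dots,\Delta\}$ as well as real costs, the total length may be bounded or prescribed exactly.

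**Theorem 8.** In a connected simple graph with $n$ vertices, a minimum spanning tree with quotas for $d$ colors can be maintained in the following times per update.

(a) $O(d^3\log^5n)$ amortized time, deterministically.

(b) $O(d^3\log^2n)$ worst-case time, deterministically, if all edges belong to a fixed planar graph.

(c) $d^3\log^{O(1)}n$ worst-case time with high probability, if the costs are polynomially bounded integers.

The same bounds, with $d^3$ replaced by a constant, hold for any fixed number of linear constraints with bounded integer coefficients.

**Proof.** Apply Theorems 4 and 5. For (a), the minimum spanning forest structure of [HLT] has amortized time $U=O(\log^4n)$. For (b), a weight change in a fixed planar graph takes $O(\log n)$ time [GS]. For (c), use the randomized structure of [MPY], whose worst-case update time is polylogarithmic with high probability. In this last case each weight tuple can be packed into one polynomially bounded integer. □

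For an arbitrary matroid, an update structure needs only $O(\log m)$ rank queries per change [VG, Prop. 1.1]. The color problem can therefore be updated with $O(d^3\log^2m)$ rank queries in the worst case. For fixed $k$ and $\Delta$, the linear problem needs $O(\log^2m)$.

We have not shown that the factor $d^3$ in Theorem 4 is best possible. We also leave open whether the lower bound of Theorem 7 holds for graphic matroids.
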